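# Ineffective features cost half a dimension in pattern recognition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Features of a binary classification problem are ineffective if their removal leaves the Bayes error probability unchanged. We determine, up to constant factors, the minimax excess error when all but $s$ of $d$ features are ineffective. Under Hölder smoothness $\beta$, margin exponent $\alpha$ and a qualitative overlap condition, the rate is that of dimension $s+\min\{(d-s)/2,\alpha\beta\}$. Deleting the ineffective features gives dimension $s+\alpha\beta$, which can exceed $d$. The optimal rule uses these features to edit the training sample. For $s\ge1$, its rate is attainable without knowing $\alpha$, $\beta$ or which features are ineffective.

AMS Classification: 62G08, 62H30, 62C20.

Key words and phrases: classification, dimension reduction, margin condition, minimax rate, privileged information, adaptation

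## 1 The dimension reduction problem for classification

The more features a classification rule has to handle, the more slowly it learns. For this reason Györfi and Walk [8] proposed to test whether a feature can be dropped without increasing the Bayes error probability. Such tests were developed further by Györfi, Linder and Walk [7], and Sutherland [15] showed that the stronger hypothesis of conditional independence has no universally consistent test. Behind the testing problem lies the question of what is gained when the hypothesis is true. With $s$ effective features, one expects the rate of dimension $s$.

We show that this expectation fails under the usual smoothness and margin conditions, and we find the true rate. An ineffective feature does not move the Bayes decision, but it may reveal which labels are pure noise. A rule that deletes the feature loses this information, while a rule that keeps it has to learn where the noise is.

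Let $X$ have distribution $\mu$ on $[0,1]^d$, let $Y\in\{-1,1\}$, and put
$$D(x)=\mathbb E\{Y\mid X=x\},\qquad g^*=\operatorname{sign}D,$$
with $\operatorname{sign}0=1$. A decision $g$ has error probability $L(g)=\mathbb P\{g(X)\ne Y\}$. With $L^*=L(g^*)$, its excess error is
$$\mathcal E(g)=L(g)-L^*=\int \mathbb I_{\{g\ne g^*\}}|D|\,d\mu \tag{1}$$
(Theorem 2.2 in [4]). A rule $g_n$ is a decision built from a sample $\mathcal D_n=\{(X_i,Y_i)\}_{i\le n}$ of independent copies of $(X,Y)$.

For a set $S$ of $s$ coordinates write $X=(\hat X,Z)$, where $\hat X$ consists of the components in $S$. Let $\hat\mu$ and $\nu$ be the distributions of $\hat X$ and $Z$, and let $\hat L^*$ be the Bayes error probability of $(\hat X,Y)$. The features $Z$ are *ineffective* if
$$\hat L^*=L^*. \tag{2}$$
A rule is *reduced* if it is a function of $\hat x$ and of the pairs $(\hat X_i,Y_i)$ only. Thus a reduced rule is what one obtains by deleting $Z$.

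The following conditions are used, with positive parameters $\alpha,\beta,C,c^*$.

- *Hölder condition.* Let $\ell$ be the largest integer less than $\beta$. The function $D$ is $\ell$ times continuously differentiable on $[0,1]^d$, and its Taylor polynomials $p_x$ of degree $\ell$ satisfy
$$|D(x')-p_x(x')|\le C\|x'-x\|_\infty^\beta. \tag{3}$$

- *Margin condition.* For every $t>0$,
$$\mathbb E\{|D(X)|\mathbb I_{\{|D(X)|\le t\}}\}\le c^*t^{1+\alpha}. \tag{4}$$

- *Overlap condition.* The measure $\hat\mu\times\nu$ is absolutely continuous with respect to $\mu$. This holds if $\hat X$ and $Z$ are independent, and also if $X$ has any positive density on the cube.

Let $\mathcal C_S$ be the class of distributions satisfying (2) and these three conditions. Put
$$r_n(\kappa)=n^{-\frac{\beta(1+\alpha)}{(2+\alpha)\beta+\kappa}}.$$
For $s=d$, both (2) and the overlap condition are void, and the minimax rate is $r_n(d)$ by Audibert and Tsybakov [1]. Define
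$$d^*=s+\min\Big\{\frac{d-s}2,\ \alpha\beta\Big\}. \tag{5}$$
For all $\alpha,\beta>0$ we prove the following.

(I) The minimax excess error is
$$\inf_{g_n}\sup_{\mathcal C_S}\mathbb E\{\mathcal E(g_n)\}\asymp r_n(d^*).$$
This rate is attained by a rule that needs $Z$ only during training.

(II) For $s<d$, the minimax rate among reduced rules is $r_n(s+\alpha\beta)$.

(III) A single rule attains the rate in (I) for all values of the parameters and all nonempty $S$.

So each ineffective feature costs half a dimension, until the total cost reaches $\alpha\beta$. For example, let $d=2$, $s=1$, $\beta=1$ and $\alpha=2$. Without (2) the rate is $n^{-1/2}$. Under (2), deletion slows it to $n^{-3/7}$, whereas the optimal rate is $n^{-6/11}$. Deletion can be harmful even for uniform $X$ and Lipschitz $D$ (Theorem 4).

The exponent $(d+s)/2$ is a case of a general law. Audibert and Tsybakov [1] distinguish complexity assumptions on $D$, which suit plug-in rules, from complexity assumptions on $g^*$, which suit empirical error minimization. Suppose that both are made: $D$ lies in a linear space of dimension $N$, and a Bayes decision lies in a class of VC dimension $V\le n$, where $N\ge V\ln^2(n+1)$. We show that the worst-case minimax rate under (4) is
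$$\min\Big\{\sqrt{V/n},\ \big(\sqrt{VN}/n\big)^{\frac{1+\alpha}{2+\alpha}}\Big\}. \tag{6}$$
The fast rate is therefore governed by the geometric mean of the two complexities.

Condition (4) is the one in [8] and in Kohler and Krzyżak [10], and up to the constant it is the one in [1]. It allows $D$ to vanish on a large set, as happens with annotators who guess. This is essential for our lower bounds. The fast rates of Tsybakov [16] and of Massart and Nédélec [13] exclude such sets, and in that case $r_n(s)$ is attainable up to a logarithm (see the end of Section 2).

Features used only in training are the privileged information of Vapnik and Vashist [17]. Sharoni and Sabato [14] analyse their use for discarding sample points. Their bounds improve on ordinary error minimization only when the privileged class is not much more complex than the class of decisions. The method closest to ours is that of Zhang et al. [19], who weight the empirical error by an estimate of $|D|$. Their bound on the weighted excess error is of the order of the mean squared error of that estimate, so it carries the full complexity of the regression problem. We know of no earlier result giving (I) for $s<d$, (II) or (6).

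Sections 2, 3 and 4 contain the upper bounds, the lower bounds and the adaptive rule, respectively. The letter $c$ denotes positive constants that depend only on $d$ and on the parameters of the conditions.

## 2 A partitioning-based edited rule

We use a second sample $\mathcal D_n'=\{(X_i',Y_i')\}_{i\le n}$, independent of $\mathcal D_n$. Splitting the data in this way affects only constants. In Theorem 1 and Corollary 1 the feature space is arbitrary.

Consider a linear pilot estimate
$$D_n(x)=\sum_{i=1}^n w_i(x)Y_i,\qquad \sigma_n(x)^2=\sum_{i=1}^n w_i(x)^2,$$
whose weights depend on $x$ and $X_1,\dots,X_n$. The weights may be undefined at some $x$, and there we put $D_n(x)=0$ and $\sigma_n(x)=\infty$. For some $0<t\le1$ and $N>0$, we require
$$\Big|\sum_{i=1}^n w_i(x)D(X_i)-D(x)\Big|\le t\quad\text{whenever }\sigma_n(x)<\infty, \tag{7}$$
and
$$\mathbb P\{\sigma_n(X)^{-2}<y\}\le \frac{N(1+y)}n\quad\text{for all }y>0. \tag{8}$$

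A point is discarded if the pilot estimate there is both accurate and small. The retained set is
$$R_n=\{x:\ \sigma_n(x)>t\ \text{ or }\ |D_n(x)|>3t\}.$$
Let $\mathcal G$ be a class of decisions with VC dimension at most $V$, where $V\ge1$. To avoid questions of measurability, we take $\mathcal G$ countable. The *edited rule* $g_n$ minimizes
$$\sum_{i=1}^n\mathbb I_{\{X_i'\in R_n,\ g(X_i')\ne Y_i'\}}$$
over $g\in\mathcal G$.

We use the following standard bound (see Section 3 of [3]). For fixed points $x_1,\dots,x_k$ and independent uniform signs $\epsilon_i$,
$$\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^k\epsilon_ig(x_i)\le c\sqrt{Vk}, \tag{9}$$
with a universal $c$. In particular, the minimizer $\bar g_n$ of the unedited empirical error satisfies
$$\mathbb E\{\mathcal E(\bar g_n)\}\le\inf_{g\in\mathcal G}\mathcal E(g)+c\sqrt{V/n}. \tag{10}$$
Editing shrinks the last term, even if the pilot estimate fails on a set too large for a plug-in rule to ignore.

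**Theorem 1.** *Assume (4), (7) and (8), and put*
$$\rho=\min\Big\{\mu\{|D|\le t\},\ \frac N{nt^2}\Big\}.$$
*Then, with $c$ depending only on $\alpha$ and $c^*$,*
$$\mathbb E\{\mathcal E(g_n)\}\le2\inf_{g\in\mathcal G}\mathcal E(g)+c\Big(t^{1+\alpha}+\sqrt{\frac{V\rho}n}+\frac{V\ln(n+1)}{nt}\Big).$$

*Proof.* We first show that editing retains little noise and discards little signal. The same argument gives a bound for the plug-in rule, which is needed later.

**Lemma 1.** *Put $R_n^0=R_n\cap\{|D|\le t\}$. Then*
$$\mathbb E\{\mu(R_n^0)\}\le6\rho,\qquad \mathbb E\int_{R_n^c}|D|\,d\mu\le ct^{1+\alpha}, \tag{11}$$
*and*
$$\mathbb E\{\mathcal E(\operatorname{sign}D_n)\}\le ct^{1+\alpha}+\frac{48N}{nt}. \tag{12}$$

*Proof of Lemma 1.* Let $\Delta(x)=\sum_i w_i(x)(Y_i-D(X_i))$. Hoeffding's inequality gives
$$\mathbb P\{|\Delta(x)|\ge u\mid X_1,\dots,X_n\}\le2e^{-u^2/(2\sigma_n(x)^2)}. \tag{13}$$
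Let $W$ be an independent standard exponential variable. For $0<u\le1$, (8) yields
$$\mathbb E\big\{e^{-u^2/(2\sigma_n(X)^2)}\big\}=\mathbb P\{\sigma_n(X)^{-2}<2W/u^2\}\le\frac{3N}{nu^2}. \tag{14}$$

Suppose that $|D(x)|\le t$. If $\sigma_n(x)\le t$, then $x\in R_n$ forces $|\Delta(x)|>t$ by (7). If $\sigma_n(x)>t$, then the right side of (13) with $u=t$ exceeds one. In both cases that expression bounds the conditional probability of $x\in R_n$. Hence $\mathbb E\{\mu(R_n^0)\}\le6N/(nt^2)$ by (14). Since also $\mu(R_n^0)\le\mu\{|D|\le t\}$, the first part of (11) follows.

Now let $2^jt<|D(x)|\le2^{j+1}t$. For $j\ge3$, the event $x\notin R_n$ implies $\sigma_n(x)\le t$ and $|\Delta(x)|\ge|D(x)|-4t\ge2^{j-1}t$. By (4) and (13),
$$\mathbb E\int_{R_n^c}|D|\,d\mu\le c^*(8t)^{1+\alpha}+2c^*\sum_{j\ge3}(2^{j+1}t)^{1+\alpha}e^{-4^{j-1}/2}\le ct^{1+\alpha}.$$

For $j\ge1$, a wrong sign of $D_n(x)$ implies $\sigma_n(x)=\infty$ or $|\Delta(x)|\ge2^{j-1}t$. Its conditional probability is thus at most the right side of (13) with $u=2^{j-1}t$. Only indices with $2^jt<1$ occur, so (14) gives
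$$\mathbb E\{\mathcal E(\operatorname{sign}D_n)\}\le c^*(2t)^{1+\alpha}+\sum_{j\ge1}2^{j+1}t\,\frac{6N}{n4^{j-1}t^2}.$$
This is (12), and the lemma is proved.

Return to the theorem and condition on $\mathcal D_n$. Write $P$ for expectation with respect to $(X,Y)$, and $P_n$ for the average over $\mathcal D_n'$. Put
$$f_g(x,y)=\mathbb I_{\{x\in R_n\}}\big(\mathbb I_{\{g(x)\ne y\}}-\mathbb I_{\{g^*(x)\ne y\}}\big)=\xi_g+\zeta_g,$$
where $\xi_g=f_g\mathbb I_{\{|D|\le t\}}$ and $\zeta_g=f_g\mathbb I_{\{|D|>t\}}$. As in (1),
$$P\xi_g\ge0,\qquad P\zeta_g=P(|D|\zeta_g^2)\ge tP\zeta_g^2.$$

Only sample points in $R_n^0$ contribute to $P_n\xi_g$, and their expected number is $n\mu(R_n^0)$. Symmetrization, (9) and Jensen's inequality give
$$\mathbb E\sup_g(P-P_n)\xi_g\le c\sqrt{V\mu(R_n^0)/n}. \tag{15}$$

For $\zeta_g$ we use offset symmetrization (cf. [12]). With $\tilde\zeta_g=\zeta_g-\frac t4\zeta_g^2$,
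$$(P-P_n)\zeta_g-\tfrac12P\zeta_g\le(P-P_n)\tilde\zeta_g-\tfrac t4(P+P_n)\zeta_g^2.$$
After introducing a ghost sample and random signs, we find that the expected supremum of the right side is at most $\frac2n\mathbb E\sup_gU_g$, where
$$U_g=\sum_{i=1}^n\Big(\epsilon_i\tilde\zeta_g(X_i',Y_i')-\tfrac t4\zeta_g(X_i',Y_i')^2\Big).$$
Since $\tilde\zeta_g^2\le\frac{25}{16}\zeta_g^2\le2\zeta_g^2$, the expectation of $e^{tU_g/4}$ over the signs is at most one. By Sauer's lemma, the supremum is a maximum over at most $(n+1)^V$ such variables. Therefore
$$\mathbb E\sup_g\Big\{(P-P_n)\zeta_g-\tfrac12P\zeta_g\Big\}\le\frac{8V\ln(n+1)}{nt}. \tag{16}$$

For every $g\in\mathcal G$ we have $P_nf_{g_n}\le P_nf_g$, and so
$$\tfrac12Pf_{g_n}\le P\xi_{g_n}+\tfrac12P\zeta_{g_n}\le P_nf_g+(P-P_n)\xi_{g_n}+(P-P_n)\zeta_{g_n}-\tfrac12P\zeta_{g_n}.$$
The mean of $P_nf_g$ is at most $\mathcal E(g)$. Finally,
$$\mathcal E(g_n)\le Pf_{g_n}+\int_{R_n^c}|D|\,d\mu.$$
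Apply (15) and (16), then average over $\mathcal D_n$ using (11). □

**Corollary 1.** *Let $D$ satisfy (4) and belong to a given linear space $\mathcal F$ of dimension at most $N$, where $N\ge V\ln^2(n+1)$. Assume that $\inf_{g\in\mathcal G}\mathcal E(g)=0$. Then there is a rule with values in $\mathcal G$ whose expected excess error is at most $c$ times (6), for every $\mu$.*

*Proof.* By (10), it suffices to obtain the second term of (6), and we may assume that $t=(\sqrt{VN}/n)^{1/(2+\alpha)}\le1$. Let $w(x)$ be the shortest vector satisfying $\sum_iw_i\varphi(X_i)=\varphi(x)$ for all $\varphi\in\mathcal F$, if there is one. Then (7) holds.

Put $X_{n+1}=X$, and let $H$ be the orthogonal projection of $\mathbb R^{n+1}$ onto $\{(\varphi(X_i))_{i\le n+1}:\varphi\in\mathcal F\}$. Its trace is at most $N$. By exchangeability, $\eta=H_{n+1,n+1}$ has mean at most $N/(n+1)$. If $\eta<1$, the weights $H_{n+1,i}/(1-\eta)$, $i\le n$, are admissible at $X$ and have squared norm $\eta/(1-\eta)$. Hence $\sigma_n(X)^{-2}<y$ implies $\eta>1/(1+y)$, and Markov's inequality gives (8). The last two terms in Theorem 1 are each at most $\sqrt{VN}/(nt)=t^{1+\alpha}$. □

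We turn to ineffective features. Partition $[0,1]^d$ into $m^d$ equal cubes, and put $J=\binom{d+\ell}d$. For $x$ in a cell $A$, let $w(x)$ be the vector of least Euclidean norm, if there is one, such that
$$w_i=0\ \text{ if }X_i\notin A,\qquad\sum_i|w_i|\le J,\qquad\sum_iw_ip(X_i)=p(x) \tag{17}$$
for every polynomial $p$ of degree at most $\ell$. Weights of this kind are known in approximation theory as local polynomial reproductions [18].

Let $\mathcal G_{S,m}$ consist of the decisions $\operatorname{sign}q(\hat x)$, where, on each of the $m^s$ cubes of $[0,1]^s$, the function $q$ is a polynomial of degree at most $\ell$ with rational coefficients. The VC dimension of this class is at most $V=Jm^s$ (Theorem 13.9 in [4]).

For $\beta\le1$ the resulting rule is elementary. A cell is discarded if it holds at least $t^{-2}$ points of $\mathcal D_n$ and their mean label lies in $[-3t,3t]$. The points of $\mathcal D_n'$ in the remaining cells then take a majority vote within each cube of $[0,1]^s$.

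**Theorem 2.** *Choose*
$$m=\big\lceil n^{1/((2+\alpha)\beta+d^*)}\big\rceil,\qquad JCm^{-\beta}\le t\le2JCm^{-\beta}, \tag{18}$$
*with $n$ so large that $t\le1$. Let $g_n$ be the edited rule over $\mathcal G_{S,m}$ if $s<d$, and $\operatorname{sign}D_n$ if $s=d$. Then*
$$\sup_{\mathcal C_S}\mathbb E\{\mathcal E(g_n)\}\le c\,r_n(d^*).$$
*Moreover, there is a reduced rule whose expected excess error on $\mathcal C_S$ is at most $c\,r_n(s+\alpha\beta)$.*

*Proof.* We use the following fact twice. A compact subset of a linear space of dimension at most $J$ contains at most $J$ elements of which all its elements are linear combinations with coefficients in $[-1,1]$. Indeed, choose from the set a basis of its span with the largest absolute determinant, and apply Cramer's rule. Such a basis is called a (barycentric) *spanner* [2].

**Lemma 2.** *Under (3) and for every $\mu$, the weights (17) satisfy (7) if $t\ge JCm^{-\beta}$. They satisfy (8) with $N=J^2m^d$.*

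*Proof of Lemma 2.* Taking $p=p_x$ in (17) gives (7). For (8) we use a leave-one-out count, as Efron [6] did for convex hulls.

Put $X_{n+1}=X$ and $k=\lceil Jy\rceil$, and represent each of the $n+1$ points by the vector of its $J$ monomials. In each cell remove a spanner of the points there, then a spanner of those remaining, and so on, $k$ times or until the cell is empty. At most $kJm^d$ points are removed.

A point that is not removed has a representation by each of $k$ disjoint spanners. The average of these representations gives weights on the other $n$ points that satisfy (17), with $\sum_iw_i^2\le J/k\le1/y$. Thus at most $kJm^d$ points have $\sigma_n^{-2}<y$ when $\sigma_n$ is computed from the other $n$ points. By exchangeability,
$$\mathbb P\{\sigma_n(X)^{-2}<y\}\le\frac{(Jy+1)Jm^d}{n+1},$$
which proves the lemma.

The reduced regression function $\mathbb E\{Y\mid\hat X=u\}$ need not even be continuous. Nevertheless, a piecewise polynomial in $\hat x$ gives a nearly optimal decision.

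**Lemma 3.** *On $\mathcal C_S$ we have $\inf_{g\in\mathcal G_{S,m}}\mathcal E(g)\le cm^{-\beta(1+\alpha)}$.*

*Proof of Lemma 3.* Let $\hat g^*$ be the Bayes decision for $(\hat X,Y)$. By (1) and (2), $\hat g^*(u)D(u,z)\ge0$ for $\mu$-almost all $(u,z)$. By overlap, the same holds $\hat\mu\times\nu$-almost everywhere. Fubini's theorem and the continuity of $D$ give
$$D(u,z)D(u,z')\ge0\quad\text{for all }u\in\operatorname{supp}\hat\mu,\ \ z,z'\in\operatorname{supp}\nu. \tag{19}$$

Fix one of the $m^s$ cubes and a point $u_0$ in it, and put $\delta=Cm^{-\beta}$. For $z\in\operatorname{supp}\nu$, the polynomial $q_z(u)=p_{(u_0,z)}(u,z)$ is within $\delta$ of $D(u,z)$ on this cube. These polynomials form a compact set. Let $q_{z_1},\dots,q_{z_k}$, $k\le J$, be a spanner of it. Choose a polynomial $q$ of degree at most $\ell$, with rational coefficients, that is within $\delta$ of $\sum_iq_{z_i}$ on the cube. Then
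$$F(u)=\sum_{i=1}^kD(u,z_i)\quad\text{satisfies}\quad|q(u)-F(u)|\le(J+1)\delta.$$

Let $u$ lie in the cube and in $\operatorname{supp}\hat\mu$. By (19), the terms of $F(u)$ do not cancel. Hence, for all $z\in\operatorname{supp}\nu$,
$$|D(u,z)|\le\delta+\sum_i|q_{z_i}(u)|\le(J+1)\delta+|F(u)|.$$
If $|D(u,z)|>(2J+2)\delta$, then $|F(u)|>(J+1)\delta$, so $q(u)$, $F(u)$ and $D(u,z)$ have the same sign. Carry out this construction in every cube. By (4), the resulting decision has excess error at most $c^*((2J+2)\delta)^{1+\alpha}$, and the lemma follows.

By (18), $nt^{2+\alpha}\asymp m^{d^*}$ and $t^{1+\alpha}\asymp r_n(d^*)$. Since $\rho\le\min\{1,J^2m^d/(nt^2)\}$,
$$\sqrt{\frac{m^s\rho}n}\le ct^{1+\alpha}\min\big\{m^{(s+\alpha\beta-d^*)/2},\ m^{(d+s)/2-d^*}\big\}=ct^{1+\alpha}. \tag{20}$$
Also,
$$\frac{m^s}{nt}\le ct^{1+\alpha}m^{s-d^*}. \tag{21}$$
If $s<d$, then $d^*>s$, and the factor $m^{s-d^*}$ absorbs the logarithm in Theorem 1. That theorem and the two lemmas give the first claim. If $s=d$, use (12) and (21) instead.

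For the reduced rule, apply (10) and Lemma 3 with $m=\lceil n^{1/(2\beta(1+\alpha)+s)}\rceil$. □

This settles the upper bounds in (I) and (II). Theorem 1 and Lemma 2 have two further consequences.

First, suppose that (3) and (4) hold and that $\inf_{g\in\mathcal G}\mathcal E(g)=0$ for a fixed VC class $\mathcal G$, for example a class of halfspaces. The calculation above with $s=0$ gives the rate $\min\{n^{-1/2},r_n(d/2)\}$ for every $\mu$.

Second, suppose that a distribution in $\mathcal C_S$ has $\mathbb P\{D(X)=0\}=0$. Summing (4) over dyadic levels gives $\rho\le ct^\alpha$. The choice (18) with $s$ in place of $d^*$ then yields the bound $c\,r_n(s)\ln n$.

## 3 Mixture-based lower bounds

The difficult distributions are built on a table whose rows correspond to $\hat X$ and whose columns correspond to $Z$. Each row has one unknown sign. That sign shows only in a few unknown cells, and all other labels are noise. We combine Assouad's argument across the rows, as in [1], with Ingster's second moment method [9] within a row.

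**Theorem 3.** *For all large $n$, every rule satisfies*
$$\sup_{\mathcal C_S}\mathbb E\{\mathcal E(g_n)\}\ge c\,r_n(d^*).$$
*If $s<d$, every reduced rule satisfies*
$$\sup_{\mathcal C_S}\mathbb E\{\mathcal E(g_n)\}\ge c\,r_n(s+\alpha\beta).$$
*Both bounds hold even if $\mu$ is known, has a density bounded by a constant, and makes $\hat X$ and $Z$ independent.*

*Proof.* We begin with a general bound.

**Lemma 4.** *Let $\varphi_{jl}$, $j\le V$, $l\le M$, be $[0,1]$-valued functions that are positive on disjoint sets and have a common integral $a=\int\varphi_{jl}\,d\mu$. Let $0<\pi\le1$, with $\pi=1$ or $\pi VM\ge16$, and assume that*
$$n(1+\pi^2M)\max_{j,l}\int\varphi_{jl}^2\,d\mu\le\frac1{10}. \tag{22}$$
*Then every rule has expected excess error at least $a\pi VM/8$ for one of the regression functions*
$$D=\sum_{j,l}\theta_jb_{jl}\varphi_{jl},\qquad\theta_j\in\{-1,1\},\quad b_{jl}\in\{0,1\},\quad\sum_{j,l}b_{jl}\le2\pi VM. \tag{23}$$

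*Proof of Lemma 4.* Let the $\theta_j$ be uniform signs and the $b_{jl}$ Bernoulli$(\pi)$ variables, all independent. For the moment we ignore the last restriction in (23).

Fix $j$ and $l$. Condition on $b_{jl}=1$ and on all parameters outside row $j$. Let $Q_\pm$ be the distribution of the sample given, in addition, that $\theta_j=\pm1$. Let $Q_0$ be its distribution when row $j$ is omitted from $D$.

For given $(b_{jk})_k$, the likelihood ratio of one observation is $1\pm y\sum_kb_{jk}\varphi_{jk}(x)$. Let $b'$ be an independent copy of $b$ under the conditioning, and put $\lambda=n\max_k\int\varphi_{jk}^2\,d\mu$. Then
$$
\begin{aligned}
\int\Big(\frac{dQ_\pm}{dQ_0}\Big)^2dQ_0&=\mathbb E\Big\{\Big(1+\sum_kb_{jk}b'_{jk}\int\varphi_{jk}^2\,d\mu\Big)^n\Big\}\\
&\le e^\lambda\big(1+\pi^2(e^\lambda-1)\big)^{M-1}\le e^{\lambda(1+2\pi^2M)}\le e^{1/5}<\frac54.
\end{aligned}
$$
Both $Q_+$ and $Q_-$ are therefore within total variation distance $1/4$ of $Q_0$, and so within $1/2$ of each other. It follows that
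$$\mathbb P\{g_n(x)\ne\theta_j\mid b_{jl}=1\}\ge1/4$$
for every $x$. By (1), the average excess error is at least $a\pi VM/4$.

Put $B=\sum_{j,l}b_{jl}$. The excess error never exceeds $aB$, and
$$\mathbb E\{B\,\mathbb I_{\{B>2\mathbb EB\}}\}\le\frac{2\operatorname{Var}(B)}{\mathbb EB}=2(1-\pi)\le\frac{\pi VM}8.$$
So the parameters excluded in (23) contribute at most $a\pi VM/8$, and the lemma is proved.

*The table.* Let $V$ and $M$ be integers with $V\sqrt M\ge16$, and let $0<t\le1$ satisfy
$$nt^{2+\alpha}\le V\sqrt M,\qquad nt^{2+2\alpha}\le V. \tag{24}$$
Put
$$c_0=\min\{1/20,\,c^*/2\},\qquad\pi=\max\{M^{-1/2},t^\alpha\},\qquad v=c_0t^\alpha/\pi.$$
Take $\hat X$ and $Z$ independent. Let $\hat X$ fall in each of the disjoint sets $A_1,\dots,A_V$ with probability $1/V$. Let $Z$ fall in each of the disjoint sets $B_1,\dots,B_M$ with probability $v/M$, and in a further set $B_0$ with probability $1-v$. Suppose that
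$$\varphi_{jl}=t\,\mathbb I_{A_j\times B_l}\qquad\mu\text{-almost everywhere}. \tag{25}$$

For each function (23), the decision equal to $\theta_j$ on $\{\hat x\in A_j\}$ is optimal, so (2) holds. Overlap follows from independence. Condition (4) holds because $|D(X)|\in\{0,t\}$ and $\mathbb E|D(X)|\le2\pi vt\le c^*t^{1+\alpha}$. Since $\pi^2M\ge1$, the left side of (22) is at most
$$\frac{2n\pi^2t^2v}V=\frac{2c_0\pi nt^{2+\alpha}}V\le2c_0\le\frac1{10},$$
by (24). Also $\pi VM\ge16$. Lemma 4 gives the lower bound
$$\pi vt/8=c_0t^{1+\alpha}/8. \tag{26}$$

For reduced rules, assume only the second inequality in (24). Give $B_1$ probability $v=c_0t^\alpha$, give $B_0$ the remaining probability, and use only the first column in (23). Conditions (2) and (4) and overlap hold as before. The regression function of $(\hat X,Y)$ is $\sum_j\theta_jb_{j1}vt\,\mathbb I_{A_j}$. Apply Lemma 4 to this pair with $M=\pi=1$. The left side of (22) is $2nv^2t^2/V\le2c_0^2$. Because $\hat L^*=L^*$, we again obtain the lower bound $c_0t^{1+\alpha}/8$.

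*Embedding in the cube.* Fix a function $\psi:\mathbb R^d\to[0,1]$ that is smooth and positive on $\{\|x\|_2<1/2\}$, equals $1$ for $\|x\|_2\le1/4$, and equals $(1/2-\|x\|_2)_+^\beta$ for $\|x\|_2\ge2/5$. Its derivatives of order $\ell$ are Hölder continuous with exponent $\beta-\ell$.

For $0<\varepsilon\le1/2$, divide $[0,\varepsilon]^d$ into cubes of side $h=\varepsilon/m$. Denote their centers by $x_{jl}$, where $j\le V=m^s$ indexes the coordinates in $S$ and $l\le M=m^{d-s}$ indexes the others. Put
$$t=c_1h^\beta,\qquad\varphi_{jl}(x)=t\,\psi\big((x-x_{jl})/h\big). \tag{27}$$
These bumps are disjoint. By scaling, there is a $c_1\in(0,1]$, independent of $m$ and $\varepsilon$, for which every sum of them with coefficients in $\{-1,0,1\}$ satisfies (3). Note that $t\le m^{-\beta}$.

Let $s<d$ and $\varepsilon=1/2$. Choose $A_j$ and $B_l$ so that $A_j\times B_l$ is the cube of side $h/(2d)$ centered at $x_{jl}$, and put $B_0=(1/2,1]^{d-s}$. Spread the probability uniformly within each set. Then (25) holds, and the density is bounded by a constant. With $m$ as in (18),
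$$nt^{2+\alpha}\le m^{d^*}\le V\sqrt M,\qquad nt^{2+2\alpha}\le m^{d^*-\alpha\beta}\le V.$$
Thus (26) proves the first claim. For reduced rules take $m=\lceil n^{1/(2\beta(1+\alpha)+s)}\rceil$.

The case $s=d$ is that of [1]. With $m$ as in (18), put mass $c_0t^\alpha/m^d$ on the plateau of each bump and the rest on $(1/2,1]^d$. Then apply Lemma 4 with $V=m^d$ and $M=\pi=1$. □

Some overlap assumption is necessary. In the last construction, the masses can be placed on subsets of the plateaus whose projections on one coordinate axis are disjoint. That coordinate then determines $D(X)$, so all other features are ineffective. The lower bound $r_n(d)$ nevertheless remains valid.

**Corollary 2.** *Let $V\le\min\{n,N\}$ and $VN\ge512$. There are a linear space $\mathcal F$ of dimension at most $N$ and a class $\mathcal G$ of VC dimension $V$ with the following property. Every rule has expected excess error at least $c$ times (6) for some distribution satisfying (4), $D\in\mathcal F$ and $\min_{g\in\mathcal G}\mathcal E(g)=0$.*

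*Proof.* Use the table with $M=\lfloor N/V\rfloor\ge N/(2V)$, and take the largest $t$ allowed by (24). Let $\mathcal F$ be spanned by the functions (25). Let $\mathcal G$ consist of the $2^V$ decisions that are constant on each row. The claim is then (26). □

The next theorem treats well-spread features. We say that the *strong density condition* holds if $X$ has a density that lies, on all of $[0,1]^d$, between fixed constants $f_{\min}\in(0,1)$ and $f_{\max}>1$. The range $\alpha\beta\le1$ includes the case $\beta=1$, $\alpha\le1$ studied in [8].

**Theorem 4.** *Let $d\ge2$, $s<d$ and $\alpha\beta\le1$. Restrict $\mathcal C_S$ by the strong density condition. The minimax rates among all rules and among reduced rules are, respectively,*
$$n^{-\frac{\beta(1+\alpha)}{2\beta+\min\{d,\ s+2\alpha\beta\}}}\qquad\text{and}\qquad n^{-\frac{\beta(1+\alpha)}{2\beta+s+2\alpha\beta}}.$$
*The lower bounds hold for uniform $X$.*

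*Proof.* The second rate equals $r_n(s+\alpha\beta)$ and is attained by Theorem 2. By Whitney's theorem, $D$ extends to a Hölder function on $\mathbb R^d$. Theorem 3.3 in [1] states that, under the Hölder, margin and strong density conditions, a local polynomial plug-in rule has expected excess error at most $cn^{-\beta(1+\alpha)/(2\beta+d)}$. The better of the two rules attains the first rate.

For the lower bounds, let $\mu$ be uniform, use the bumps (27), and put $\pi=m^{-\alpha\beta}$. For $u\le1$, the set $\{0<\psi\le u\}$ has volume at most $cu^{1/\beta}\le cu^\alpha$. If at most $2\pi m^d$ bumps are present, then for all $u>0$,
$$\mu\{0<|D|\le u\}\le2c\pi\varepsilon^d(u/t)^\alpha=2c\,c_1^{-\alpha}\varepsilon^{d-\alpha\beta}u^\alpha.$$
Since $d>\alpha\beta$, we can fix $\varepsilon$ so small that (4) holds and $\varepsilon^d\le1/80$. All bumps in a row have the same sign, so (2) holds too.

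Take $m=\lceil n^{1/(2\beta+\min\{d,s+2\alpha\beta\})}\rceil$. The left side of (22) is at most
$$\varepsilon^dn\big(m^{-2\beta-d}+m^{-2\beta-s-2\alpha\beta}\big)\le2\varepsilon^d,$$
and $\pi VM=m^{d-\alpha\beta}\to\infty$. Lemma 4 gives a lower bound of order $\pi t\asymp m^{-\beta(1+\alpha)}$.

For reduced rules take $m=\lceil n^{1/(2\beta+s+2\alpha\beta)}\rceil$. Since $\pi M\ge1$, the integer $K=\lceil\pi M\rceil$ is at most $2\pi M$. Consider
$$D=\sum_j\theta_jb_j\sum_{l\le K}\varphi_{jl},$$
which has at most $2\pi m^d$ bumps. The regression function of $(\hat X,Y)$ is $\sum_j\theta_jb_j\hat\varphi_j$, where
$$\hat\varphi_j(u)=\sum_{l\le K}\int\varphi_{jl}(u,z)\,dz\le2\pi t\varepsilon^{d-s}.$$
The function $\hat\varphi_j$ vanishes outside a cube of volume $h^s$, so $2n\int\hat\varphi_j^2\le8\varepsilon^d\le1/10$. Moreover, $\sum_j\int\hat\varphi_j\asymp\pi t$. Lemma 4 with $M=\pi=1$ finishes the proof. □

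Theorems 2 and 3 prove (I) and (II). For dimension reduction they mean that even an error-free test, followed by deletion, is rate optimal on $\mathcal C_S$ only when $d-s\ge2\alpha\beta$. In the setting of Theorem 4, with Lipschitz $D$ and one ineffective feature, deletion changes the rate from
$$n^{-\frac{1+\alpha}{d+2}}\qquad\text{to}\qquad n^{-\frac{1+\alpha}{d+1+2\alpha}}.$$
It helps if $\alpha<1/2$ and harms if $\alpha>1/2$.

## 4 An adaptive splitting data rule

Adaptation to smoothness and margin is usually obtained by comparing or aggregating candidates on a hold-out sample; see Tsybakov [16] and Lecué [11]. The fast rates of these methods rest on bounding the variance of the excess loss by a power of its mean. No such bound holds when $D$ vanishes on a large set. Hold-out errors can then fluctuate at order $n^{-1/2}$, which may exceed $r_n(d^*)$. We therefore compare candidates on the retained sets, and choose the one with the least evidence against it, in the spirit of the minimum distance method of Devroye and Lugosi [5].

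From $\mathcal D_n$ and $\mathcal D_n'$, construct the edited rules, the plug-in rules and the sets $R_n$ of Section 2 for all $S$ and all
$$0\le\ell\le n,\qquad1\le m\le n,\qquad t\in\{1,1/2,\dots,1/n\}.$$
Let $\mathcal H$ be the resulting list of decisions and $\mathcal R$ the list of sets. For $g,g'\in\mathcal H$ and $R\in\mathcal R$, put
$$f_{g,g',R}(x,y)=\mathbb I_{\{x\in R\}}\big(\mathbb I_{\{g(x)\ne y\}}-\mathbb I_{\{g'(x)\ne y\}}\big).$$
There are at most $K_n=2^{2d+5}n^9$ such functions.

Let $P_n$ now denote the average over a third independent sample of size $n$, and put
$$\gamma=\frac{\ln(4nK_n)}n,\qquad\operatorname{pen}(f)=2\sqrt{\gamma P_nf^2}+6\gamma.$$
The *adaptive rule* $\tilde g_n$ minimizes, over $g\in\mathcal H$,
$$e_n(g)=\max_{g'\in\mathcal H,\ R\in\mathcal R}\big\{P_nf_{g,g',R}-\operatorname{pen}(f_{g,g',R})\big\}.$$
It involves none of $S,\alpha,\beta,C,c^*$.

**Theorem 5.** *For every nonempty $S$ and all $\alpha,\beta,C,c^*>0$,*
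$$\sup_{\mathcal C_S}\mathbb E\{\mathcal E(\tilde g_n)\}=O(r_n(d^*)).$$

*Proof.* Condition on the first two samples. Each function $f=f_{g,g',R}$ takes values in $\{-1,0,1\}$. By Bernstein's inequality and the union bound, with probability at least $1-1/n$ all of them satisfy
$$\max\big\{|(P_n-P)f|,\ |(P_n-P)f^2|\big\}\le\sqrt{2\gamma Pf^2}+2\gamma.$$
We work on this event. Since $\sqrt{2\gamma Pf^2}\le\frac12Pf^2+\gamma$, we have $Pf^2\le2P_nf^2+6\gamma$ and $P_nf^2\le\frac32Pf^2+3\gamma$. Consequently,
$$|(P_n-P)f|\le\operatorname{pen}(f)\le3\sqrt{\gamma Pf^2}+10\gamma. \tag{28}$$
As $Pf_{g,g',R}\le\mathcal E(g)$, it follows that
$$e_n(\tilde g_n)\le e_n(g)\le\mathcal E(g)\qquad\text{for all }g\in\mathcal H. \tag{29}$$

For large $n$, the lists contain a rule $g_n$ as in Theorem 2, with parameters $m,t$ satisfying (18), and the corresponding set $R_n$. Put
$$f=f_{\tilde g_n,g_n,R_n},\qquad u=\int_{R_n}\mathbb I_{\{\tilde g_n\ne g^*\}}|D|\,d\mu.$$
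By (28) and (29),
$$u-\mathcal E(g_n)\le Pf\le e_n(\tilde g_n)+2\operatorname{pen}(f)\le\mathcal E(g_n)+6\sqrt{\gamma Pf^2}+20\gamma.$$
Wherever $\tilde g_n$ and $g_n$ differ, one of them differs from $g^*$. Hence
$$Pf^2\le\mu(R_n^0)+\frac{u+\mathcal E(g_n)}t.$$
Using $6\sqrt{\gamma y/t}\le y/2+18\gamma/t$ with $y=u+\mathcal E(g_n)$, we obtain
$$u\le5\mathcal E(g_n)+12\sqrt{\gamma\mu(R_n^0)}+76\gamma/t.$$
Add the error on $R_n^c$ and the contribution of the exceptional event. By (11),
$$\mathbb E\{\mathcal E(\tilde g_n)\}\le5\,\mathbb E\{\mathcal E(g_n)\}+c\Big(\sqrt{\gamma\rho}+\frac\gamma t+t^{1+\alpha}\Big)+\frac1n.$$

Since $s\ge1$ and $m$ grows as a power of $n$, we have $\gamma\le m^s/n$ for large $n$. Inequalities (20) and (21), which also hold for $s=d$, bound the bracket by $ct^{1+\alpha}$. Theorem 2 and the inequality $1/n\le r_n(d^*)$ complete the proof. □

This proves (III). The full gain that ineffective features offer in the minimax rate is available without testing (2) and without any logarithmic loss.
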